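# THE LIMITS OF ROBUST LOCAL POLYNOMIAL REGRESSION UNDER ASYMMETRIC CONTAMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function is observed at stationary, weakly dependent design points with independent standard normal errors. Each error is replaced, with known probability $t$, by an arbitrary value that may depend on the design. We assume that $t\gg n^{-1/2}\log n$ and that $t$ stays away from $1/2$. For convex, symmetric, shift-invariant classes of Lipschitz functions, we find the minimax confidence radius at a point, over all estimators, with its sharp constant and a remainder $O(n^{-1/2}\log n)$. It is attained by combining Huber estimators whose clipping constant varies with position. For fixed $t$ and any integer smoothness $s\ge2$, the radius approaches its limit at the rate $n^{-2/5}$ in the interior and $n^{-1/3}$ at the boundary. Thus no estimator retains the higher-order rates or the boundary adaptation that local polynomial M-estimators have under symmetric contamination.

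**Key words and phrases:** Asymmetric contamination, boundary effect, Landau–Kolmogorov inequality, local M-estimator, minimax lower bound.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be observations with regression function $m$. Given a kernel $K$, a bandwidth $h$ and a score $\psi$, the local polynomial M-estimator of $m(x_0)$ is the intercept $\hat a_0$ of a solution of

$$\sum_{i=1}^n\psi\Big(Y_i-\sum_{j=0}^pa_j(X_i-x_0)^j\Big)K\Big(\frac{X_i-x_0}{h}\Big)(X_i-x_0)^l=0,\quad l=0,\ldots,p.\tag{1.1}$$

Jiang and Mack (2001) proved its asymptotic normality for mixing data. When $m$ has $s=p+1$ derivatives, their result gives the rate $n^{-s/(2s+1)}$ at interior and boundary points alike. They also noted that Huber's score $\psi_k(y)=\max\{-k,\min(k,y)\}$ is minimax for error laws $(1-t)\Phi+tH$ with $H$ symmetric. Their Section 5 leaves open the minimax choice under asymmetric contamination, such as that of Jaeckel (1971), where $t$ is comparable to the standard error.

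For a location parameter, Huber (1965, 1968) obtained minimax tests and confidence limits under asymmetric contamination. Parametric regression was studied by Huber (1983) and Rieder (1989, 1994), where clipping that depends on the covariate already appears. For nonparametric Gaussian regression without outliers, sharp bounds follow from a modulus of continuity (Donoho (1994), Armstrong and Kolesár (2018)).

Rates for contaminated nonparametric regression were given by Du et al. (2018), Gao (2020), and Li and Neykov (2026). Diakonikolas et al. (2026) treat covariate-dependent response outliers in linear models. Such results determine the risk up to constant factors at best. They cannot separate the error that no sample size removes from the error that more data can reduce.

We make that separation and solve the minimax problem for Huber's confidence-limit criterion. The design may be dependent and the outlier values are unrestricted, while the uncontaminated errors are independent. Let $b\asymp t$ be the maximal bias of the median. For integer smoothness $s\ge2$, and $t$ as in the abstract, the minimax radius exceeds $b$ by a term of order

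$$n^{-\frac{s}{2s+1}}+n^{-\frac25}t^{\frac{s-2}{5s}}\ \text{ (interior)},\qquad n^{-\frac{s}{2s+1}}+n^{-\frac13}t^{\frac{s-1}{3s}}\ \text{ (boundary)}.\tag{1.2}$$

Here $t$ is fixed or tends to zero. We determine the constant of this term and construct an estimator that attains it. To our knowledge, neither (1.2) nor the constants were known. A similar saturation at two derivatives occurs for conditional moment inequalities (Armstrong (2014)).

Section 2 gives the assumptions and Section 3 the minimax results. Section 4 shows that (1.1), with a fixed kernel and Huber score, misses the bound in two shrinking-contamination regimes. Section 5 constructs an optimal estimator, and Section 6 gives two examples. Proofs are in the Appendix.

## 2. Notation and Assumptions

The model is

$$Y_i=m(X_i)+(1-B_i)Z_i+B_iW_i,\qquad m\in\mathcal F.\tag{2.1}$$

The $Z_i$ are i.i.d. $\mathcal N(0,1)$ and the $B_i$ are i.i.d. Bernoulli$(t)$. The sequences $X$, $Z$ and $B$ are independent. The $W_i$ are arbitrary random variables and may depend on all three. We use the following conditions.

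**(C1)** $\{X_i\}$ is stationary with a continuous positive density $f$ on $[0,1]$, and $\operatorname{Var}\sum_{i\le n}1\{X_i\in I\}\le Cn|I|$ for every interval $I$.

**(C2)** $\mathcal F$ is a nonempty convex class of $L_1$-Lipschitz functions on $[0,1]$. It is closed under uniform limits, sign change and addition of constants.

**(C3)** $t=t_n\le t_0<1/2$ and $t/\delta_n\to\infty$, where $\delta_n=n^{-1/2}\log n$.

The variance bound in (C1) follows from the mixing condition (B1) of Jiang and Mack (2001) if the densities of $(X_1,X_{1+l})$ are uniformly bounded. This is immediate for $\rho$-mixing. For strong mixing, (B1) bounds the lag-$l$ covariance by $C\min(|I|^2,l^{-2})$, and these bounds sum to $O(|I|)$.

Fix $x_0\in[0,1]$ and $\alpha\in(0,1/2)$, and put $z=\Phi^{-1}(1-\alpha)$. As in Huber (1968), the *radius* $R(T)$ of an estimator $T$ is the infimum of the numbers $a$ for which

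$$P\{T>m(x_0)+a\}\le\alpha\quad\text{and}\quad P\{T<m(x_0)-a\}\le\alpha$$

for all $m\in\mathcal F$ and all $W$. Let $R_n=\inf_TR(T)$. Estimators may use $t$, $f$, $\alpha$ and $\mathcal F$.

Let $\phi$ be the standard normal density and define

$$b=\Phi^{-1}\Big(\frac1{2(1-t)}\Big),\qquad \sigma=\frac1{2(1-t)\phi(b)},\qquad\gamma=\frac{\pi}{2\sigma^2}\le1.$$

For $Z\sim\mathcal N(0,1)$, put $d_k=P(|Z|\le k)$, $v_k=E\psi_k^2(Z)$ and $e_k=E(|Z|-k)_+$. Then $e_0=\sqrt{2/\pi}$ and $d_k=EZ\psi_k(Z)=v_k+ke_k$. As $t\to0$, we have $t\sim e_0b$ and $\gamma\to1$.

For $|u|>b$, let $k(u)>0$ solve

$$|u|\,e_{k(u)}=e_0b,\tag{2.2}$$

and put $k(u)=0$ for $|u|\le b$. Finally, let

$$J(u)=\gamma u^2v_{k(u)},\qquad w(u)=\gamma u\,d_{k(u)}.$$

## 3. Asymptotic Minimax Properties

Define the modulus

$$\omega(y)=\max\Big\{g(x_0):\ g\in\mathcal F,\ n\int_0^1J(g(x))f(x)\,dx\le y^2\Big\},\qquad\omega_n=\omega(z).\tag{3.1}$$

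**Theorem 3.1.** *Under* (C1)–(C3),

$$R_n=b+(1+o(1))(\omega_n-b)+O(\delta_n).\tag{3.2}$$

*This remains true if the $W_i$ are required to be independent of $(Z,B)$ and of each other given the design, with laws depending only on $X_i$ and $n$.*

We now evaluate (3.2). For an integer $s\ge2$ and $L,L_1>0$, let $\mathcal F_s$ consist of the $L_1$-Lipschitz functions whose $(s-1)$th derivative is $L$-Lipschitz. Put $\nu=2$ if $0<x_0<1$, and $\nu=1$ if $x_0=0$. The right endpoint is analogous.

For fixed $t$, let $\kappa$ be the supremum of the numbers $c$ for which some $g\in\mathcal F_s$ satisfies

$$\|g\|_\infty\le b,\qquad g(x)=b-c|x-x_0|^\nu+o(|x-x_0|^\nu).$$

For $t\to0$, let $\kappa=A_{s,\nu}b^{1-\nu/s}L^{\nu/s}$. Here $A_{s,\nu}$ is the same supremum for $b=L=1$, without the bound $L_1$, taken at the origin of the line if $\nu=2$ and of the half-line if $\nu=1$.

**Theorem 3.2.** *Assume* (C1), (C3) *and $\mathcal F=\mathcal F_s$. Then $R_n-b\sim\omega_n-b$.*

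(i) *If $t=O(n^{-s/(2s+1)})$, then $R_n-b\asymp n^{-s/(2s+1)}$.*

(ii) *If $t$ is fixed, or if $t\to0$ and $tn^{s/(2s+1)}\to\infty$, then*

$$R_n-b\sim\Big\{\frac{15z^2\sigma^2\sqrt\kappa}{16\,nf(x_0)}\Big\}^{2/5}\quad(0<x_0<1),\qquad R_n-b\sim\Big\{\frac{3z^2\sigma^2\kappa}{nf(0)}\Big\}^{1/3}\quad(x_0=0).\tag{3.3}$$

**Remark 3.1.** Let $F_j=\frac4\pi\sum_{i\ge0}(-1)^{i(j+1)}(2i+1)^{-j-1}$. Kolmogorov (1939) showed that $\|G\|_\infty\le1$ and $\|G^{(s)}\|_\infty\le1$ on the line imply $\|G''\|_\infty\le F_{s-2}F_s^{2/s-1}$. A rescaled Euler spline attains this value at its maxima, so

$$A_{s,2}=\tfrac12F_{s-2}F_s^{2/s-1}.$$

On the half-line, the bound of Landau (1913) for $s=2$ is $\|G'\|_\infty\le2$. It is attained by $G(y)=(2-y)_+^2/2-1$, so $A_{2,1}=2$.

**Remark 3.2.** Even a parametric model does not remove the saturation. Fix $t$, and let $\mathcal F$ satisfy (C2) and contain a positive multiple of $|x-x_0|^\nu$. Insert $g=b+\epsilon-c|x-x_0|^\nu$, with $c$ small, in (3.1). Lemma 7.1(2) below gives $R_n-b\gtrsim n^{-\nu/(2\nu+1)}$. Reaching the radius $b+\epsilon$ therefore takes at least of order $\epsilon^{-5/2}$ observations for an interior value of a quadratic, and $\epsilon^{-3}$ for an endpoint value of a straight line.

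These lower bounds use contamination that varies with $x$. We make no claim for a contaminating law common to all $x$.

## 4. Local Polynomial M-estimators

Consider (1.1) with fixed $p$, fixed score $\psi_k$ with $0<k<\infty$, and a fixed continuous density $K$ with support $[-1,1]$. Write

$$\mathbf u(y)=(1,y,\ldots,y^p)^T,\qquad\mathbf S=\int K\mathbf u\mathbf u^T,\qquad K^*=(1,0,\ldots,0)\mathbf S^{-1}\mathbf uK.$$

Integrals involving $K$ are over $[-1,1]$ in the interior and over $[0,1]$ at $x_0=0$.

**Theorem 4.1.** *Assume* (C1), *$\mathcal F=\mathcal F_s$, $t\to0$, $h\to0$ and $nh\to\infty$.*

(i) *If $t\asymp n^{-s/(2s+1)}$ and $h\asymp n^{-1/(2s+1)}$, then $\liminf R(\hat a_0)/R_n>1$.*

(ii) *If $tn^{s/(2s+1)}\to\infty$, then*

$$\liminf\frac{R(\hat a_0)}{R_n}\ge\frac{ke_0}{d_k}\int|K^*|>\int|K^*|.$$

**Remark 4.1.** Part (i) is Jaeckel's regime. In part (ii), the moment conditions on $K^*$ force $\int|K^*|>1$ whenever $p\ge\nu$. The negative weights that cancel smoothing bias amplify contamination bias.

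## 5. Choice of Kernel and ψ-function

Divide $[0,1]$ into $M=\lfloor\sqrt n/\log n\rfloor$ equal bins $I_j$ with midpoints $x_j$. Put

$$n_j=n\int_{I_j}f,\qquad\eta_n=(\log n)^{-1/2},\qquad N_j=\lfloor(1-\eta_n)n_j\rfloor.$$

Let $g^*$ solve the convex problem

$$\text{maximize }g(x_0)\ \text{ over }g\in\mathcal F\ \text{ subject to }\sum_jn_jJ(g(x_j))\le z^2.\tag{5.1}$$

Set $u_j=g^*(x_j)$ and $w_j=n_jw(u_j)$. If $w_j\ne0$, let $T_j$ be the midpoint of the roots of $\sum_i\psi_{k(u_j)}(Y_i-\theta)=0$, where the sum is over the first $N_j$ observations in $I_j$. Define

$$\hat m=\sum_jw_jT_j\Big/\sum_jw_j,\tag{5.2}$$

with $\hat m=0$ if some bin has too few observations. Robust estimation within bins was used by Brown, Cai and Zhou (2008). Taking the weights from an extremal function follows Donoho (1994).

**Theorem 5.1.** *Under* (C1)–(C3), *$\sum_jw_j>0$ and $R(\hat m)\le b+(1+o(1))(\omega_n-b)+O(\delta_n)$.*

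The effective kernel $w(g^*(x))$ vanishes wherever $|g^*|\le b$. The clipping constant increases with $|g^*|$. Thus $T_j$ is close to a median near the edges of the kernel, and closer to a mean where the kernel is large.

## 6. Numerical Illustrations

**Example 1.** Take a uniform design, $t=0.1$, $\alpha=0.025$, $s=2$ and $L=L_1=1$. Then $b\approx0.140$ and $\sigma\approx1.406$. We have $\kappa=1/2$ in the interior and $\kappa=2\sqrt b$ at the boundary. By (3.3), the leading terms of $R_n-b$ are about $1.91\,n^{-2/5}$ and $2.57\,n^{-1/3}$.

**Example 2.** For local linear fitting at the boundary with the Epanechnikov kernel, $K^*(y)=\frac{12}{19}(8-15y)(1-y^2)$ and $\int|K^*|\approx1.567$. With the customary $k=1.345$, the bound in Theorem 4.1(ii) is about $2.05$. In that regime, (5.2) asymptotically more than halves the radius of the local linear M-estimator.

## 7. Appendix

Statements that are uniform in $(t,u)$ are proved along arbitrary sequences, passing to subsequences where needed.

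**Lemma 7.1.**

1. *$\sqrt J$ is even, convex and 1-Lipschitz, and $J'=2w$.*
2. *$\sigma^{-2}(|u|-b)_+^2\le J(u)\le(|u|-b)_+^2$. As $u/b\downarrow1$, uniformly in $t$, $J(u)\sim(u-b)^2/\sigma^2$ and $w(u)\sim(u-b)/\sigma^2$.*
3. *For $k>0$, $\gamma(d_k|u|-ke_0b)_+^2/v_k\le J(u)$. The inequality is strict if $|u|>b$ and $k\ne k(u)$.*

**Proof.** Let $\mathcal B=\{\zeta\in L^2:E|\zeta|\le e_0b\}$ and $k=k(u)$. Every $\zeta\in\mathcal B$ satisfies $E[u\psi_k(Z)\zeta]\le|u|ke_0b$, with equality at $\zeta_u=u(Z-\psi_k(Z))\in\mathcal B$. Hence $\zeta_u$ is the projection of $uZ$ on $\mathcal B$, and

$$J(u)=\gamma\operatorname{dist}^2(uZ,\mathcal B).$$

Its derivative is $2\gamma E[Z(uZ-\zeta_u)]=2w(u)$. This gives (1) and the upper bound in (2). The lower bound follows from $E|uZ-\zeta_u|\ge e_0(|u|-b)$ and $\gamma e_0^2=\sigma^{-2}$.

By (2.2), for $u>b$,

$$u(e_0-e_k)=e_0(u-b).\tag{7.1}$$

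As $u/b\downarrow1$, we have $k\to0$, $e_0-e_k\sim k$, $v_k\sim k^2$ and $d_k\sim e_0k$. This completes (2).

For (3), take $u\ge0$ and any $k>0$. Apply the Cauchy–Schwarz inequality to $E[\psi_k(Z)(uZ-\zeta_u)]\ge d_ku-ke_0b$. For $u>b$, equality would make $\psi_k$ proportional to $\psi_{k(u)}$. ∎

The next lemma uses the least favorable pair of Huber (1965).

**Lemma 7.2.** *There are densities $q_u\ge(1-t)\phi(\cdot-u)$ with $q_{-u}(y)=q_u(-y)$, such that $q_u=q_{-u}$ for $|u|\le b$. Let $S=\frac12\log(q_u/q_{-u})$ and $D(u)=ES^2$, with expectations under $q_u$. Then $0\le ES\le D(u)$. Uniformly in $t\le t_0$, as $|u|-b\downarrow0$,*

$$D(u)\le(1+o(1))J(u),\qquad E|S|^3=O(D(u)^{3/2}).$$

**Proof.** Take $u\ge0$. For $u\le b$, use

$$q_u(y)=(1-t)\phi(|y|-u)+\{1-2(1-t)\Phi(u)\}\phi(y).$$

For $u>b$, let $q_u(y)=(1-t)\phi(y-u)$ for $y\ge0$, and $q_u(y)=e^{2u\psi_\ell(y)}q_u(-y)$ for $y<0$. As $\ell$ goes from $0$ to $\infty$, the total mass decreases from $2(1-t)\Phi(u)>1$ to $1-t$. Choose $\ell$ to make it one. Then $S(y)=u\psi_\ell(y)$ and

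$$(1-t)\phi(y-u)\le q_u(y)\le\phi(|y|-u).$$

Pairing $y$ with $-y$ gives $ES=E(|S|\tanh|S|)\in[0,D(u)]$, and

$$E\tanh|S|=2(1-t)\{\Phi(u)-\Phi(b)\}\sim(u-b)/\sigma.\tag{7.2}$$

Suppose first that $\ell\to0$. Then $|S|\le u\ell\to0$, and $|S|=u\ell$ with probability tending to one. Thus $D(u)\sim(u-b)^2/\sigma^2\le J(u)$ and $E|S|^3\sim D(u)^{3/2}$.

Suppose instead that $\ell\to\ell_0\in(0,\infty]$. Then (7.2) forces $u\to0$, so $t\to0$ and $q_u\to\phi$. Divide (7.2) by $u$, and use dominated convergence and (7.1). This gives $e_0-e_{\ell_0}=\lim(e_0-e_{k(u)})$, so $k(u)\to\ell_0$. Hence $D(u)/u^2$ and $J(u)/u^2$ both tend to $v_{\ell_0}>0$, while $E|S|^3=O(u^3)$. ∎

**Lemma 7.3.** *Let $b<u\le b+Cn^{-1/3}$, $k=k(u)$ and $N\asymp\sqrt n\log n$. Put*

$$\xi_i(\theta)=(1-B_i)\psi_k(Z_i-\theta)+B_ik,\qquad T^+=\sup\Big\{\theta:\sum_{i\le N}\xi_i(\theta)\ge0\Big\}.$$

*There is a truncation $\tilde T$ of $T^+$ to a nonrandom interval of length $O(\sqrt{\log n/N})$ such that, uniformly, $P(\tilde T\ne T^+)=O(1/n)$ and*

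$$w(u)(u-E\tilde T)=(1+o(1))J(u)+O(w(u)\delta_n),\qquad Nw(u)^2\operatorname{Var}\tilde T\sim J(u).$$

**Proof.** The function

$$\mu(\theta)=E\xi_1(\theta)=tk-(1-t)\int_0^\theta P(|Z-y|\le k)\,dy$$

has a unique root $\beta$, because $t<1/2$. Put $V=E\xi_1^2(\beta)/\mu'(\beta)^2$. We first show that

$$w(u)(u-\beta)\sim J(u),\qquad w(u)^2V\sim J(u).\tag{7.3}$$

Suppose $k\to0$. For bounded $\theta$,

$$\mu(\theta)/k=t-(1-t)(2\Phi(\theta)-1)(1+O(k^2)).$$

Since $(1-t)(2\Phi(b)-1)=t$, we get $\beta=b(1+O(k^2))$. By (7.1), $u-b\asymp uk$, so $u-\beta\sim u-b$. Also $E\xi_1^2(\beta)\sim k^2$ and $\mu'(\beta)\sim-k/\sigma$, so $V\sim\sigma^2$. Lemma 7.1(2) now gives (7.3).

Suppose $k\to k_0\in(0,\infty]$. By (7.1), $u\to0$. Hence $t\sim ue_k$ and $te^k\to0$, by the Gaussian decay of $e_k$. It follows that

$$\beta\sim tk/d_k\sim u(1-v_k/d_k),\qquad V\sim v_k/d_k^2.$$

These again give (7.3).

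Let $\bar\xi=\xi_1/\min(k,1)$ and $r=C_0\sqrt{\log n/N}$. In both cases, uniformly for $|y|\le r$, we have $Ee^{|\bar\xi(\beta+y)|}\le C$ and

$$E\bar\xi(\beta+y)=-c_1y+O(y^2),\qquad\operatorname{Var}\bar\xi(\beta+y)=c_1^2V+O(|y|),$$

where $c_1\asymp1$ and $V\asymp1$. These expansions follow by differentiating the normal density under the integral sign.

Now $T^+\ge\theta$ if and only if $\sum_i\xi_i(\theta)\ge0$. For large $C_0$, Bernstein's inequality gives $P(|T^+-\beta|>r)=O(1/n)$. The Berry–Esseen theorem gives

$$P(T^+\ge\beta+y)=1-\Phi(y\sqrt{N/V})+O(N^{-1/2}\log n),\qquad|y|\le r.$$

Truncate $T^+$ to $[\beta-r,\beta+r]$ and integrate this expansion. We obtain

$$E\tilde T=\beta+O(N^{-1}\log^{3/2}n)=\beta+O(\delta_n),\qquad N\operatorname{Var}\tilde T\sim V.$$

Together with (7.3), this proves the lemma. ∎

**Lemma 7.4.** *Assume* (C1)–(C3), *and put $c_n=1-L_1/(Mb)$, so that $c_n\to1$.*

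1. *With probability tending to one, every bin count lies between $(1-\eta_n)n_j$ and $(1+\eta_n)n_j$. Call this event $\mathcal E$.*
2. *If $g\in\mathcal F$ and $x,x'$ lie in the same bin, then $J(c_ng(x))\le J(g(x'))$.*
3. *Every $g$ feasible for $\omega(z)$ has $\|g\|_\infty\le b+Cn^{-1/3}$. The maxima in* (3.1) *and* (5.1) *exist, $\omega$ is concave, and $\omega(0)=b$.*

**Proof.** Chebyshev's inequality gives $P(\mathcal E^c)\le CM^2/(n\eta_n^2)\to0$.

If the left side in (2) is positive, then $|g(x)|>b$. Hence $c_n|g(x)|\le|g(x)|-L_1/M\le|g(x')|$.

For (3), let $\epsilon=\|g\|_\infty-b>0$. The Lipschitz bound and Lemma 7.1(2) give $n\epsilon^2\min(\epsilon,1)\le C$. The maxima exist by the Arzelà–Ascoli theorem. Concavity follows from the convexity of $\sqrt J$ and $\mathcal F$. Finally, $\int J(g)f=0$ exactly when $\|g\|_\infty\le b$, and $\mathcal F$ contains the constant $b$. ∎

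**Proof of Theorem 5.1.** Put $a=g^*(x_0)\ge b$ and $\Lambda=\sum_jw_j$. By Lemma 7.4, $c_ng^*$ is feasible for $\omega(z)$. Thus

$$a\le\omega_n/c_n,\qquad\max_j|u_j|\le b+Cn^{-1/3}.\tag{7.4}$$

Because constants may be added, the constraint in (5.1) is active. For the same reason, $g^*$ minimizes $\sum_jn_jJ(g(x_j))$ among $g\in\mathcal F$ with $g(x_0)=a$. Differentiating along the segment from $g^*$ to $a+m(x_0)-m$ gives

$$\sum_jw_j\{m(x_j)-m(x_0)\}\le a\Lambda-\sum_j|w_ju_j|,\qquad m\in\mathcal F.\tag{7.5}$$

Take $m=0$, and use the convexity bound $J(u)\le2|w(u)|(|u|-b)_+$. This yields

$$0<b\sum_j|w_j|\le a\Lambda,\qquad(a-b)\Lambda\ge\sum_j|w_j|(|u_j|-b)\ge z^2/2.\tag{7.6}$$

Condition on a design in $\mathcal E$. For $w_j\ne0$, form $T_j^+$ and $\tilde T_j$ as in Lemma 7.3 from the observations used in bin $j$, with $u=|u_j|$ and with $Z_i$ replaced by $\operatorname{sign}(w_j)Z_i$. These variables are independent across bins and involve neither $m$ nor $W$. Since $\psi_k$ is monotone and bounded by $k$,

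$$\operatorname{sign}(w_j)\{T_j-m(x_j)\}\le T_j^++L_1/M.$$

Hence, by (7.5), outside an event of probability $O(M/n)$,

$$\Lambda\{\hat m-m(x_0)-a\}\le\sum_j|w_j|\,(\tilde T_j-|u_j|+L_1/M).$$

By Lemma 7.3, the right side has mean at most $-z^2+o(1)+C\delta_n\sum_j|w_j|$, and variance $z^2+o(1)$. Since $|w|\le\sqrt J$, (7.4) bounds each centered summand by $Cn^{-1/3}\sqrt{n_j\log n}\to0$. The central limit theorem therefore applies. For each $\eta>0$, uniformly in $m$ and $W$,

$$P\Big[\Lambda\{\hat m-m(x_0)-a\}>C\delta_n\sum_j|w_j|+\eta\Big]\le1-\Phi(z+\eta/z)+o(1).$$

This is below $\alpha$ for large $n$. The lower tail is the same by symmetry. By (7.6),

$$R(\hat m)\le a+C\delta_na/b+2\eta(a-b)/z^2.$$

The result follows from (7.4), since $\delta_n/b\to0$ and $\eta$ is arbitrary. ∎

**Proof of Theorem 3.1.** The upper bound is Theorem 5.1. For the lower bound, fix $0<z_1<z$ and let $g$ be $c_n$ times a maximizer for $\omega(z_1)$.

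Let $Q_\pm$ be the laws under which, given the design, the $Y_i$ are independent with densities $q_{\pm g(X_i)}$. By Lemma 7.2, they belong to (2.1), with $m=\pm g$ and outliers of the restricted kind in the theorem. The log likelihood ratio is $2\sum_iS_i$.

On $\mathcal E$, Lemmas 7.1, 7.2 and 7.4 give

$$\Sigma:=\sum_iD(g(X_i))\le z_1^2+o(1),\qquad\max_iD(g(X_i))\le Cn^{-2/3}.$$

Condition on such a design. If $\Sigma\le n^{-1/3}$, the Kullback–Leibler divergence is at most $2\Sigma\to0$. The two errors of any test then sum to at least $1-o(1)$. Otherwise, the Neyman–Pearson lemma and the Berry–Esseen theorem bound their sum below by

$$2Q_+\Big(\sum_iS_i<0\,\Big|\,X\Big)\ge2\Phi(-z_1)-o(1).$$

So the unconditional sum of errors exceeds $2\alpha$ for large $n$.

If $R(T)<g(x_0)$, the test $1\{T>0\}$ would have both errors at most $\alpha$. Therefore, by concavity,

$$R_n\ge c_n\omega(z_1)\ge b-L_1/M+c_n(z_1/z)(\omega_n-b).$$

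Letting $z_1\uparrow z$ completes the proof. ∎

**Proof of Theorem 3.2.** Let $h_0=n^{-1/(2s+1)}$. Add to the constant $b$ a smooth nonnegative bump of width $h_0$ and height $ch_0^s$. For small $c$ it is feasible, by Lemma 7.1(2). Thus $\omega_n-b\gtrsim h_0^s\gg\delta_n$, and $R_n-b\sim\omega_n-b$.

Let $I\subset[0,1]$ be an interval of length $h_0$ containing $x_0$. For feasible $g$, Taylor's formula and the equivalence of norms on polynomials give

$$|g(x_0)|\le C\Big\{\Big(h_0^{-1}\int_Ig^2\Big)^{1/2}+h_0^s\Big\}\le C(b+h_0^s).$$

This proves (i).

For (ii), put $\lambda=(b/L)^{1/s}$ and rescale by $G(y)=g(x_0+\lambda y)/b$. Then $\|G^{(s)}\|_\infty\le1$ and $nb^2\lambda\to\infty$. For fixed $t$, let $\mathcal G$ consist of the rescaled members of $\mathcal F_s$ with $\|G\|_\infty\le1$. For $t\to0$, let $\mathcal G$ be the class defining $A_{s,\nu}$. Its members have bounded first derivatives and $L_1\lambda/b\to\infty$, so each yields a member of $\mathcal F_s$ for large $n$.

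In both cases, $A=\kappa\lambda^\nu/b$ is the supremum of $c$ over $G\in\mathcal G$ with $G(y)=1-c|y|^\nu+o(|y|^\nu)$. It is finite because the intermediate derivatives are bounded. It is positive because $G_0(y)=1-cy^\nu/(1+y^\nu)$ lies in $\mathcal G$ for small $c$.

For $A'>0$, define $\epsilon(A')$, which tends to zero, by

$$nb^2\lambda f(x_0)\sigma^{-2}\int(\epsilon-A'|y|^\nu)_+^2\,dy=z^2.$$

The integral is $\frac{16}{15}\epsilon^{5/2}A'^{-1/2}$ on the line for $\nu=2$, and $\epsilon^3/(3A')$ on the half-line for $\nu=1$. Hence $b\epsilon(A)$ is the right side of (3.3).

*Lower bound.* Let $A'<A''<A$. A convex combination of $G_0$ and a nearly extremal function gives $G\in\mathcal G$ with $G(0)=1$ and $G\le1-A''|y|^\nu$ near zero. Outside any neighborhood of zero, its supremum is below one. With $\epsilon=\epsilon(A')$ and $n$ large,

$$(|G+\epsilon|-1)_+\le(\epsilon-A''|y|^\nu)_+.$$

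By Lemma 7.1(2), $G+\epsilon$ corresponds to a feasible function. Thus $\omega_n-b\ge b\epsilon(A')$.

*Upper bound.* Let $G_n$ be the rescaled maximizer, with $G_n(0)=1+\epsilon_n$. Lemma 7.1(2) gives $\int(|G_n|-1)_+^2\to0$. Since the $s$th derivatives are bounded, every subsequence has a further subsequence converging locally in $C^{s-1}$ to some $G\in\mathcal G$. Necessarily $G(0)=1$, so $\epsilon_n\to0$.

Fix $A'>A$. For large $n$, we have $G_n^{(\nu)}\ge-\nu!A'$ almost everywhere on a fixed neighborhood of zero. For $\nu<s$ this follows from the convergence and the definition of $A$. For $\nu=s=2$ it holds because $A=1/2$, as one sees by flattening $1-y^2/2$ outside a small neighborhood. On that neighborhood,

$$G_n(y)\ge1+\epsilon_n-A'y\quad(\nu=1),\qquad\tfrac12\{G_n(y)+G_n(-y)\}\ge1+\epsilon_n-A'y^2\quad(\nu=2).$$

Lemma 7.1(2) and the convexity of $y\mapsto y_+^2$ now give $\epsilon_n\le(1+o(1))\epsilon(A')$. Let $A'\to A$ in both bounds. ∎

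**Proof of Theorem 4.1.** Put $U_i=(X_i-x_0)/h$ and $\rho=t+(nh)^{-1/2}$. Suppose that $m(x_0+h\,\cdot)/t$ is uniformly bounded and uniformly Lipschitz on the window. Choose one sign $\pm$, and set each contaminated response to $\pm n\operatorname{sign}K^*(U_i)$. Let

$$\Psi=\{nhf(x_0)\}^{-1}\sum_iK(U_i)\mathbf u(U_i)\psi_k(Y_i).$$

Given the design, the $\psi_k(Y_i)$ in the window are independent. Their means are $d_km(X_i)\pm tk\operatorname{sign}K^*(U_i)+o(t)$, and their variances are $v_k+o(1)$. In particular, $\Psi=O_p(\rho)$.

Evaluate the convex objective of (1.1) at the polynomial $\rho\theta^T\mathbf u(U_i)$, subtract its value at zero, and divide by $nhf(x_0)\rho^2$. For fixed $\theta$, the result is

$$-\theta^T\Psi/\rho+\tfrac12d_k\theta^T\mathbf S\theta+o_p(1).$$

Indeed, the second-order terms have conditional variance $O_p(1/(nh))$, and their conditional mean converges by (C1). Pointwise convergence in probability of convex functions is locally uniform (Pollard (1991)). Hence the minimizer is $d_k^{-1}\mathbf S^{-1}\Psi/\rho+o_p(1)$, and

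$$\hat a_0=\int K^*(y)m(x_0+hy)\,dy\pm\frac{tk}{d_k}\int|K^*|+\Big\{\frac{v_k\int K^{*2}}{d_k^2\,nhf(x_0)}\Big\}^{1/2}\zeta_n+o_p(\rho),\tag{7.7}$$

where $\zeta_n\to\mathcal N(0,1)$ in law.

For (ii), take $m=0$ and the plus sign. Since $z>0$, (7.7) gives $R(\hat a_0)\ge(1-o(1))tk\int|K^*|/d_k$. Theorem 3.2 gives $R_n\sim b\sim t/e_0$, and $d_k<ke_0$.

For (i), take the minus sign, and let $m=g_n$ attain $\omega_n$. Argue along subsequences as in the preceding proof. We may assume that $nhb^2f(x_0)\to c_*\in(0,\infty)$ and that $g_n(x_0+h\,\cdot)/b\to G$ locally in $C^{s-1}$. By Theorem 3.2(i), $G(0)>1$.

The function $J_0(u)=J(bu)/(\gamma b^2)$ does not depend on $t$, and Fatou's lemma gives $c_*\int J_0(G)\le z^2$. The domain is unbounded, so the continuous function $G$ takes every value in $(1,G(0))$. The inequality of Lemma 7.1(3) is therefore strict on a set of positive measure.

By (7.7), $\hat a_0/b$ tends in law to a normal variable with some mean $\mu$ and standard deviation $\tau>0$. The Cauchy–Schwarz inequality gives

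$$\frac\mu\tau\le\Big\{c_*\int\frac{(d_k|G|-ke_0)_+^2}{v_k}\Big\}^{1/2}<\Big\{c_*\int J_0(G)\Big\}^{1/2}\le z.$$

The $\alpha$-quantile of $\hat a_0/b$ thus tends to $\mu-z\tau<0$, whereas $m(x_0)=\omega_n$. Hence $R(\hat a_0)\ge\omega_n+b(z\tau-\mu-o(1))$. Since $R_n\sim\omega_n\asymp b$, part (i) follows. ∎
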